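# Passive Conductance-Based Neurons Obey an Exact Output-Robustness Law on Random Binary Patterns, and Inhibition Changes Only Its Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

A current-based neuron with $N$ afferents can classify of order $N$ random patterns with a voltage margin of order one, provided that excitation and inhibition are balanced. We ask how large this margin can be when synapses are conductances and the neuron may have any passive dendritic tree. For $P=\alpha N$ patterns of independent binary inputs, with fixed activity levels and two equal classes, we prove that the optimal steady-state margin is $(\Lambda+o(1))\sqrt{2\ln N/P}$, and we give a variational formula for $\Lambda$. Unbranched dendrites with at most one contact per afferent attain this optimum. Inhibition improves the margin by a bounded factor, compared with $\sqrt N$ for current-based synapses, whereas dendrites improve it by an unbounded factor. At a fixed level of Gaussian threshold noise, only $O(\ln N)$ such patterns can be classified with a fixed advantage over chance. This limit also holds for layered circuits of passive neurons of fixed depth and arbitrary width.

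## Introduction

Rubin, Abbott and Sompolinsky [1] identified a computational use for the balance of excitation and inhibition. They measured the robustness of a neuron's selectivity by $\kappa_{\rm out}$, the smallest distance between the firing threshold and the potential evoked by a learned pattern. When the number of patterns is proportional to $N$, their replica theory gives $\kappa_{\rm out}=O(1/\sqrt N)$ for unbalanced weights. Strong weights that nearly cancel can achieve $\kappa_{\rm out}$ of order one. Balanced neurons can therefore tolerate output noise, including fluctuations of the threshold.

This amplification relies on linear summation. Real synapses open conductances, and excitatory and inhibitory conductances add even when their currents cancel. In a single compartment, the resulting shunt is known to suppress voltage fluctuations [2, 3]. Dendrites might avoid the problem, because they isolate synapses from each other and from the soma, and because they let inhibition veto selected inputs [4]. What, then, is the largest $\kappa_{\rm out}$ that any passive morphology can deliver, and how much of it is due to inhibition?

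Here we answer this question exactly, to leading order in $N$, for independent binary inputs. The optimization has an unlimited number of parameters, since we restrict neither the number of compartments nor the number of contacts. We reduce it to a convex problem and prove matching upper and lower bounds. We then turn to spiking neurons and circuits. Complete proofs are in the Supplementary Information (SI).

## Results

A *passive neuron* is any finite set of compartments $v$, one of which is the soma, obeying

$$c_v\dot V_v=\sum_u a_{uv}(V_u-V_v)+\ell_v(V_{\rm rest}-V_v)+\sum_{j=1}^N x_j\,g_{vj}\,(E_j-V_v).\tag{1}$$

The capacitances $c_v$ and leaks $\ell_v$ are positive. The axial conductances $a_{uv}=a_{vu}$ and synaptic conductances $g_{vj}$ are non-negative. A fraction $f_{\rm exc}\in(0,1]$ of the afferents have reversal potential $E_j=E_{\rm exc}$, and the others have $E_j=E_{\rm inh}$. We assume

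$$E_{\rm inh}\le V_{\rm rest}<V_{\rm th}<E_{\rm exc},\qquad \Delta E:=E_{\rm exc}-E_{\rm inh}.$$

The steady-state somatic potential is $V(x)$. A *star* is a neuron in which every dendrite is a single compartment attached to the soma.

The patterns $x^1,\dots,x^P\in\{0,1\}^N$ have independent entries. Afferent $j$ is active with probability $s_j\in(0,1)$, which equals $s_{\rm exc}$ or $s_{\rm inh}$ according to its type. We write $s$ for the smaller of these, and ${\rm CV}_{\rm exc}=\sqrt{(1-s_{\rm exc})/s_{\rm exc}}$, with ${\rm CV}_{\rm inh}$ defined likewise. Half of the patterns have label $y^\mu=1$ and half have $y^\mu=-1$. The output robustness, in units of voltage, is

$$\kappa_{\rm out}=\min_\mu y^\mu\big(V(x^\mu)-V_{\rm th}\big).$$

Its supremum over all passive neurons is $\kappa_{\rm out}^{\max}$. The morphology, wiring and conductances may all depend on the patterns.

### Passive neurons average decision lists

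A *list* $L=(j_1,\dots,j_d)$ is a sequence of distinct afferents, possibly empty. Its value $L(x)$ is the reversal potential of its first active entry, or $V_{\rm rest}$ if no entry is active. This is a decision list in the sense of Rivest [5]. Let $\mathcal M$ be the convex hull of these functions.

**Lemma 1.** *Every passive neuron has $V\in\mathcal M$. The same holds for the potential at any fixed time, starting from rest, when the $g_{vj}$ are piecewise continuous functions of time. Conversely, every mixture of lists is a limit of stars with one dendrite per list and one contact per entry.*

### The maximal output robustness

A *word* $F$ of length $d\ge0$ is a sequence of afferent types. Only the excitatory type is allowed if $f_{\rm exc}=1$. We regard $F$ as a list on $d$ independent inputs of those types and expand it in the orthonormal basis

$$\chi_A(x)=\prod_{i\in A}\frac{x_i-s_i}{\sqrt{s_i(1-s_i)}},\qquad F=m(F)+\sum_{A}\hat F(A)\chi_A .$$

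Throughout, $A$ and $B$ denote non-empty sets. Define

$$\Psi(F)=\max\Big\{\sum_A\hat F(A)\,t_A\ :\ \sum_{A\subseteq B}t_A^2\le|B|-1\ \text{ for all }B\subseteq\{1,\dots,d\}\Big\},\tag{2}$$

$$\Lambda=\sup\Big\{\sum_k\pi_k\Psi(F_k)\ :\ \sum_k\pi_k\,m(F_k)=V_{\rm th}\Big\}.\tag{3}$$

The supremum is over finite collections of words $F_k$ with probability weights $\pi_k$.

**Theorem 1.** *Let $N\to\infty$ with $P/N\to\alpha\in(0,\infty)$ and all other parameters fixed. Then $0<\Lambda<\infty$ and*

$$\kappa_{\rm out}^{\max}\Big/\sqrt{\frac{2\ln N}{P}}\ \longrightarrow\ \Lambda\qquad\text{in probability.}$$

*The limit is unchanged if the neurons are restricted to stars in which each afferent makes at most one contact.*

Thus higher-order branching and repeated contacts add nothing at leading order. The law holds at every load, including loads above the capacity of a perceptron. Moreover, $\Lambda$ is the same for all $0<f_{\rm exc}<1$, so the optimal excitatory fraction of [1] has no counterpart at this order.

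The constraints in (2) have a simple interpretation. The positions $B$ of a word can be filled with afferents in about $N^{|B|}$ ways. About $N^{|B|-\sum_{A\subseteq B} t_A^2}$ of these choices have correlations $t_A\sqrt{2\ln N/P}$ between $\chi_A$ and the labels. Eq. (2) requires this exponent to be at least one. Rarer combinations can separate the class averages further, but there are too few of them to place every pattern on the correct side of threshold.

### The contributions of inhibition and of dendrites

**Proposition 2.**

*(a) In all cases, $\Lambda\le\Delta E\,\max({\rm CV}_{\rm exc},{\rm CV}_{\rm inh})$.*

*(b) If $f_{\rm exc}=1$, then $\Lambda\le\frac12{\rm CV}_{\rm exc}(V_{\rm th}-V_{\rm rest})$. The ratio of the two sides tends to one as $s_{\rm exc}\to0$, provided that $V_{\rm th}-V_{\rm rest}\le0.71\,(E_{\rm exc}-V_{\rm rest})$.*

*(c) If $f_{\rm exc}<1$ and $E_{\rm exc}-V_{\rm th}\le0.71\,\Delta E$, then $\Lambda\ge(\frac12-o(1))\,{\rm CV}_{\rm inh}(E_{\rm exc}-V_{\rm th})$ as $s_{\rm inh}\to0$.*

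Under the condition in (b), the law for sparse, purely excitatory input takes a closed form. Letting $N\to\infty$ and then $s_{\rm exc}\to0$,

$$\frac{\kappa_{\rm out}^{\max}}{V_{\rm th}-V_{\rm rest}}\simeq\sqrt{\frac{\ln N}{2s_{\rm exc}P}} .$$

This value is reached by dendrites that are as likely to receive exactly one active input as to receive several. They receive $1.256$ active inputs on average.

As an example, take $E_{\rm exc}=0$, $V_{\rm th}=-55$, $V_{\rm rest}=-70$ and $E_{\rm inh}=-80$ mV, with equal activity levels. In the sparse limit, $\Lambda/{\rm CV}$ is 7.5 mV without inhibition and lies between 27.5 and 80 mV with it. The gain from inhibition is therefore between 3.6 and 10.7, independently of $N$. The gain from dendrites, in contrast, grows at least as $\sqrt{\ln N}$:

**Proposition 3.** *In the setting of Theorem 1, the best single-compartment neuron has $\sqrt P\,\max(\kappa_{\rm out},0)$ bounded in probability.*

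### Spiking neurons, memory networks and layered circuits

A small worst-case margin need not imply frequent errors, so we also bound performance directly. Let $R(x)$ be the probability of a response to $x$. Let $\Delta R$ be its average over the 'plus' patterns minus its average over the 'minus' patterns. Chance performance is $\Delta R=0$.

**Theorem 4.** *Let the two classes have any sizes that are both at least $n$, and put $\varepsilon_n=\sqrt{\ln(2N)/(sn)}$. Below, $C$ is an absolute constant, and each supremum is over all neurons or circuits of the stated kind.*

*(a) If a passive neuron responds when $V(x)$ exceeds a Gaussian threshold with mean $V_{\rm th}$ and standard deviation $\sigma$, then $\mathbb E\sup\Delta R\le C(\Delta E/\sigma)\,\varepsilon_n$.*

*(b) Let the $g_{vj}(t)$ be random, piecewise continuous time courses whose law does not depend on which pattern is presented. Suppose the neuron starts at rest and spikes at a rate $\nu(V(t))$, where $\nu\ge0$ is a fixed $G$-Lipschitz function. If a response is at least one spike in $[0,T]$, then $\mathbb E\sup\Delta R\le C\,GT\Delta E\,\varepsilon_n$.*

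*(c) Consider $D$ layers, of any widths, of neurons as in (a) with independent thresholds. The first layer receives the afferents, and each later layer receives the binary outputs of the previous one. For an output neuron in layer $D$, $\mathbb E\sup\Delta R\le K_\sigma^D\,\varepsilon_n$, where $K_\sigma$ depends only on $\sigma$ and the four potentials.*

At fixed noise and activity levels, keeping $\Delta R$ above a positive constant with equal classes thus requires $P=O(\ln N)$. In case (a) this order is attained. If $P\le c\ln N$ with $c$ small, some excitatory afferent is, with high probability, active on exactly the 'plus' patterns. One strong contact from it gives a margin of order one.

Part (b) covers Poisson spike trains on the active afferents. Part (a) applies to each neuron of an associative memory network storing independent binary patterns, since its target activity is independent of its inputs. Part (c) shows that a layered circuit needs depth at least of order $\ln N$ to classify $\alpha N$ patterns, however many neurons it contains.

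## Discussion

Conductances split the output noise of [1] into two kinds. In a single compartment, the sign of $V-V_{\rm th}$ is the sign of the net current at threshold, which is linear in the input. For noise injected as a current, the model of [1] therefore still applies. For noise in the threshold, balance cannot supply a margin of order one at extensive load, and no passive morphology restores it.

Earlier work on dendrites has largely concerned which functions they can compute and how many. Poirazi and Mel [6] showed by counting that assigning afferents to nonlinear branches increases capacity. The same wiring freedom produces our factor $\sqrt{\ln N}$. Passive dendrites can compute linearly non-separable functions [7] and approximate multivariate ones [8]. Lauditi et al. [9] analyzed capacity and robustness for a fixed two-layer architecture, and Safaai et al. [10] studied how dendritic organization affects the readout of population codes. To our knowledge, the optimal margin over all passive morphologies has not been determined before.

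Several ingredients of the proofs have precedents. Random walks are a classical tool for electrical networks and cables [11, 12], and turning a walk into a random ranking is known in choice theory [13]. Margin bounds for convex hulls, and bounds independent of network width, go back to [14, 15]. With $|B|$ in place of $|B|-1$, eq. (2) is the ground-state problem of the nonhierarchical random energy model of Bolthausen and Kistler [16]. The shift by one parallels the condition for packing copies of a graph into a random graph [17]. The main work here is to show that this shift is necessary for every neuron that classifies all patterns correctly, and that it suffices for a margin on every pattern.

The theorems concern scaling, and they do not say that real neurons fail. For $N=P=10^4$ and $s=0.1$, the leading term in Theorem 1 is on the scale of millivolts. The constant $K_\sigma$ obtained in our proof is very large when noise is weak. The optimal stars use widely separated conductances, and we propose no learning rule for them. Graded or correlated inputs and voltage-gated currents are outside the model. Regenerative currents, such as those through NMDA receptors, are natural candidates for recovering the amplification that balance provides to current-based neurons.

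## Methods

### Conventions

In all proofs we choose units with $V_{\rm th}=0$ and $\Delta E=1$. Lists then take values in an interval of length one containing zero. We put $\rho=\sqrt{2\ln N/P}$. The list $L_k$ consists of the first $k$ entries of $L$. The average $\mathbb E_x$ and the norms $\|\cdot\|_q$ refer to a fresh pattern. "With high probability" (w.h.p.) means with probability tending to one, and $O_p$, $o_p$ denote orders in probability.

### Standard inequalities

We use the Hoeffding and McDiarmid inequalities [18] and the following results.

**(M1) Bernstein's maximal inequality** [18]. Consider $M$ averages, each of $n$ independent terms bounded by one in absolute value, with second moments at most $p$. The expected largest absolute deviation from the mean is at most $C\big(\sqrt{p\ln(2M)/n}+\ln(2M)/n\big)$.

**(M2) Hypercontractivity** [19, Ch. 10]. A polynomial $\gamma$ of degree at most $d$ in the inputs satisfies $\|\gamma\|_q\le C\|\gamma\|_2$, where $C$ depends only on $q$, $d$ and the activity levels.

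**(M3) Moment Efron–Stein inequality** [18, Ch. 15]. If $Z$ is a function of independent variables and $Z^{(j)}$ is obtained by resampling the $j$th, then $\|Z-\mathbb EZ\|_{L^8}^2\le C\sum_j\|Z-Z^{(j)}\|_{L^8}^2$.

**(M4) Symmetrization and contraction** [18, 20]. Let ${\rm Rad}(\mathcal F)=\mathbb E\sup_{F\in\mathcal F}\frac1n\sum_\mu\epsilon_\mu F(x^\mu)$, with independent uniform signs $\epsilon_\mu$. Taking mixtures does not change it. The expected supremum of the deviation of the sample mean from its expectation, in either direction, is at most $2\,{\rm Rad}(\mathcal F)$. If $\varphi:\mathbb R^m\to\mathbb R$ is $G$-Lipschitz, the class of functions $\varphi(F_1,\dots,F_m)$ with $F_i\in\mathcal F$ has complexity at most $\sqrt2\,Gm\,{\rm Rad}(\mathcal F)$. The function $\varphi$ may depend on $\mu$.

# Supplementary Information

## 1. Representation by lists

**Proof of Lemma 1.** Start a walker in compartment $v$ at time $t$ and let its clock run down to zero. While in compartment $w$, it moves to $u$ at rate $a_{uw}/c_w$, records the label $j$ at rate $g_{wj}/c_w$, and stops at rate $\ell_w/c_w$. It also stops at time zero. Deleting repeated labels leaves a random list $L$ whose law does not depend on $x$.

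Put $U_v(t)=\mathbb E L(x)$. Recording an active label fixes the value $E_j$, recording a silent label has no effect, and stopping before any active label gives $V_{\rm rest}$. The backward Kolmogorov equation for $U$ is therefore (1), with $U_v(0)=V_{\rm rest}$. By uniqueness, $U_v=V_v$. Since $\mathcal M$ is closed, it also contains the steady state.

Conversely, consider a mixture $\sum_k\pi_kL^k$, where $L^k$ has length $d_k$. Give dendrite $k$ leak 1 and axial conductance $\pi_k/M$, and give its $i$th entry conductance $M^{d_k+1-i}$. Give the soma leak $M^{-2}$. Each steady-state potential is the conductance-weighted mean of the neighboring potentials and the reversal potentials. As $M\to\infty$, dendrite $k$ therefore tends to $L^k(x)$, and the soma tends to $\sum_k\pi_kL^k(x)$. ∎

## 2. Two estimates for random patterns

**Lemma 2.** *Take $n$ patterns and fixed functions $a_\mu$ with $|a_\mu|\le1$. Define*

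$${\rm Dev}(F)=\frac1n\sum_\mu\big(a_\mu(x^\mu)F(x^\mu)-\mathbb E_x[a_\mu F]\big).$$

*Let $b=\lceil1/s\rceil$ and $\varepsilon=\sqrt{b\ln(2N)/n}$. For an absolute constant $C$ and every integer $r\ge0$,*

$$\mathbb E\sup_{V\in\mathcal M}|{\rm Dev}(V)|\le C\varepsilon,\qquad \mathbb E\sup_L|{\rm Dev}(L-L_{rb})|\le C(e^{-r/4}+\sqrt\varepsilon)\,\varepsilon .$$

**Proof.** We may assume $\varepsilon\le1$. There are at most $(2N)^{kb}$ increments $L_{kb}-L_{(k-1)b}$. Each is bounded by one and is nonzero with probability at most $e^{-(k-1)}$. By (M1), their expected largest deviation is at most $C(\sqrt k\,e^{-k/2}\varepsilon+k\varepsilon^2)$.

Put $r_0=\lceil2\ln(e/\varepsilon)\rceil$. For $r\ge r_0$ we have $|L-L_{rb}|\le I_L$, where $I_L$ indicates that $L$ has at least $r_0b$ entries and that the first $r_0b$ are silent. Hence

$$|{\rm Dev}(L-L_{rb})|\le\frac1n\sum_\mu I_L(x^\mu)+e^{-r_0}.$$

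By (M1), the expected supremum of the right side is at most $C(e^{-r_0}+r_0\varepsilon^2)$. For $r<r_0$, add the increments with $r<k\le r_0$. The second claim follows because $r_0^2\varepsilon^2\le C\varepsilon^{3/2}$. The first follows from $r=0$, the bound $\mathbb E|{\rm Dev}(L_0)|\le n^{-1/2}$, and convexity. ∎

For a fixed set of $n$ patterns, with $n$ proportional to $N$, put

$$z_A=n^{-1/2}\sum_\mu y^\mu\chi_A(x^\mu).$$

Also define

$$\varphi_h(z)=e^{h(z-h)-|h|}\,\mathbf 1\{|z-h|\le1\}\in[0,1],\qquad p(h)=c_*\,e^{-h^2/2-|h|},$$

where $c_*>1/2$ is the standard Gaussian measure of $[-1,1]$.

**Lemma 3.** *Let $z=(z_A)$ be indexed by a bounded number of distinct sets of bounded size. Uniformly in these sets, for fixed $c>0$ and for $|h|=O(\sqrt{\ln N})$,*

$$\Pr(|z|^2>2c\ln N)\le N^{-c+o(1)},\qquad \mathbb E\prod_A\varphi_{h_A}(z_A)=(1+o(1))\prod_Ap(h_A).$$

**Proof.** The vector $z$ is a sum of $n$ independent centered vectors of size $O(n^{-1/2})$, and its covariance is the identity. Taylor expansion gives $\ln\mathbb Ee^{h\cdot z}=|h|^2/2+O(|h|^3/\sqrt n)$. Chernoff's bound over an arbitrarily fine finite net of directions proves the first claim.

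Under the law tilted by $e^{h\cdot z}$, the summands remain independent, and $z$ has mean $h+o(1)$ and covariance $I+o(1)$. By the central limit theorem, the tilted probability that all $|z_A-h_A|\le1$ tends to $\prod_Ac_*$. Multiplying by $\mathbb Ee^{h\cdot z}\prod_Ae^{-h_A^2-|h_A|}$ proves the second claim. The estimates are uniform because $(\chi_A)$ has only finitely many possible joint laws. ∎

## 3. The variational constant

**Proof of Proposition 2.** (a) Let $q=1-s$ and let $t$ be feasible in (2). Put $W_k=\sum_{\max A=k}\hat F(A)^2$ and $T_k=\sum_{\max A=k}t_A^2$. Then $\sum_{l\le k}T_l\le k-1$, and

$$\sum_{l\ge k}W_l=\mathbb E\,{\rm Var}(F\mid x_1,\dots,x_{k-1})\le q^{k-1}/4 .$$

Let $\Sigma=\sum_{k\ge1}q^{k/2}\le2\sqrt q/s$. Summation by parts gives

$$\sum_{k\ge2}W_kq^{-(k-1)/2}\le s\Sigma/4,\qquad\sum_{k\ge2}T_kq^{(k-1)/2}\le\Sigma .$$

Since $T_1=0$, Cauchy–Schwarz yields $\Psi(F)\le\sqrt s\,\Sigma/2\le\sqrt{q/s}$.

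(b) The excitatory word of length $d\ge1$ is $V_{\rm rest}+(E_{\rm exc}-V_{\rm rest})\,{\rm OR}_d$. Let $p_0$, $p_1$ and $p_2$ be the probabilities of zero, one, and at least two active inputs. The variance of ${\rm OR}_d$ is $p_0(p_1+p_2)$, of which the singletons account for $p_0p_1$. Singletons have $t_A=0$, so the constraint for the full set gives $\Psi({\rm OR}_d)\le\sqrt{(d-1)p_0p_2}$.

Equality is attained by taking $t_A\propto\hat F(A)$ for $|A|\ge2$. Indeed, $t_A^2$ then depends only on $|A|$, so a set $B$ of size $k$ carries at most $(d-1)\frac{k(k-1)}{d(d-1)}\le k-1$. Using $dp_0={\rm CV}_{\rm exc}^2\,p_1$, we obtain

$$\frac{\Psi(F)}{m(F)-V_{\rm rest}}={\rm CV}_{\rm exc}\,\frac{\sqrt{(1-1/d)\,p_1p_2}}{p_1+p_2}\le\frac{{\rm CV}_{\rm exc}}2 .$$

This proves the upper bound. Now let $s_{\rm exc}\to0$ with $s_{\rm exc}d\to\lambda=1.256\ldots$, the positive root of $e^\lambda=1+2\lambda$. Then $p_1/p_2\to1$ and $p_1+p_2\to0.715\ldots$. Mixing this word with the empty word gives mean $V_{\rm th}$ and asymptotic equality.

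(c) Take $d$ inhibitory letters followed by $d'$ excitatory letters. As $d'\to\infty$, this word converges in $L^2$ to $E_{\rm exc}-\Delta E\,{\rm OR}_d$. Choose $d$ and $t$ as in (b), using $s_{\rm inh}$, with $t$ supported on subsets of the first $d$ positions. Mixing with a long excitatory word, which has $\Psi\ge0$, gives the claim. ∎

Write $\Lambda(v)$ for (3) with $v$ in place of $V_{\rm th}$. This function is concave and bounded on an interval containing $[V_{\rm rest},E_{\rm exc})$, so it is continuous at $V_{\rm th}=0$. It is positive there, because the excitatory word of length two has $\Psi>0$ and can be included with a small weight.

## 4. Upper bound in Theorem 1

Call $V\in\mathcal M$ a *solution* if $y^\mu V(x^\mu)\ge0$ for all $\mu$. We show that correlations violating (2) contribute nothing at leading order to any solution.

Fix a small $\delta>0$. Set aside a set $\mathcal H$ of $\lfloor\delta P/2\rfloor$ patterns of each label. Define $z_A$ using the remaining set $\mathcal T$ of $n$ patterns, and put $\rho'=\sqrt{2\ln N/n}\le\rho/\sqrt{1-\delta}$.

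Choose a large fixed multiple $d$ of $b$, and then a fixed $d'>d$, such that $e^{-sd}\le\delta$ and

$$\sum_{k>d}\sqrt{k+1}\,e^{-s(k-1)/2}+\sum_{k>d'}\sqrt{(d+1)k^d}\,e^{-s(k-1)/2}\le\delta .\tag{S1}$$

By Lemma 2, we may take $d$ so large that, with probability at least $1-\delta$ for large $N$,

$$\sup_L\Big|\frac1n\sum_{\mu\in\mathcal T}y^\mu(L-L_d)(x^\mu)\Big|\le\delta\rho' .\tag{S2}$$

By Lemma 3 and a union bound, w.h.p.

$$\sum_{A\subseteq B}z_A^2\le2(|B|+1)\ln N\quad\text{whenever }|B|\le d' .\tag{S3}$$

### 4.1 Exceptional correlations

Call a set $B$ of at most $d$ afferents *exceptional* if

$$\sum_{A\subseteq B}z_A^2>2(|B|-1+\delta)\ln N .$$

By Lemma 3, the expected number of exceptional sets is at most $N^{1-\delta+o(1)}$. Let $\mathcal S$ consist of all their non-empty subsets, and define

$$\gamma(x)=n^{-1/2}\sum_{A\in\mathcal S}z_A\chi_A(x).$$

By Markov's inequality and (S3), w.h.p. $\|\gamma\|_2\le N^{-\delta/4}$. Put $\theta=N^{-\delta/8}$ and $\tilde\gamma=\gamma\,\mathbf 1\{|\gamma|\le\theta\}$. On this event, (M2) with $q\ge8/\delta$ gives

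$$\mathbb E_x|\gamma-\tilde\gamma|\le\|\gamma\|_q^q\,\theta^{1-q}=O(1/N).$$

### 4.2 Solutions cannot use them

Condition on $\mathcal T$, which fixes $\gamma$, and apply Lemma 2 to $\mathcal H$. A solution satisfies $|V(x^\mu)|=y^\mu V(x^\mu)$, and the labels in $\mathcal H$ sum to zero. The choice $a_\mu=y^\mu$ therefore gives

$$\frac1{|\mathcal H|}\sum_{\mu\in\mathcal H}|V(x^\mu)|=O_p(\rho)$$

uniformly over solutions. This bounds the sample mean of $aV$ for any function $|a|\le1$. Applying Lemma 2 again, with $a_\mu=1$ and with $a_\mu=\tilde\gamma/\theta$, we find, uniformly over solutions,

$$\mathbb E_xV=O_p(\rho),\qquad\mathbb E_x[\gamma V]=O_p(\theta\rho+1/N)=o_p(\rho).\tag{S4}$$

### 4.3 The remaining correlations

Define the linear functional

$$J(V)=\frac1n\sum_{\mu\in\mathcal T}y^\mu V(x^\mu)-\mathbb E_x[\gamma V].$$

By (S4), every solution has $\kappa_{\rm out}\le J(V)+o_p(\rho)$. It remains to bound $J$ on lists.

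The increment $L_k-L_{k-1}$ depends on at most $k$ inputs and has $L^2$ norm at most $e^{-s(k-1)/2}$. Consider the sum of $z_A^2$ over the sets $A\in\mathcal S$ contained in those inputs. By (S3), it is at most $2(k+1)\ln N$ if $k\le d'$, and at most $2(d+1)k^d\ln N$ for every $k$. Cauchy–Schwarz and (S1) give $|\mathbb E_x[\gamma(L-L_d)]|\le\delta\rho'$. Together with (S2), this yields

$$J(L)\le J(L_d)+2\delta\rho'.$$

For the truncated list,

$$J(L_d)=\rho'\sum_A\hat L_d(A)\,t_A,\qquad t_A=\frac{z_A\mathbf 1\{A\notin\mathcal S\}}{\sqrt{2\ln N}} .$$

Every set $B$ of entries of $L_d$ satisfies $\sum_{A\subseteq B}t_A^2\le|B|-1+\delta$, because the sum vanishes when $B$ is exceptional. The singletons contribute at most $\sqrt\delta\sum_ke^{-s(k-1)/2}$ to $J(L_d)/\rho'$. Setting them to zero and dividing the other $t_A$ by $\sqrt{1+\delta}$ gives a feasible point of (2). Since $\Psi$ is uniformly bounded,

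$$J(L)\le\rho\big(\Psi(L_d)+C\sqrt\delta\big),$$

where $C$ depends only on $s$.

Finally, let $V=\sum_L\pi_LL$ be a solution. By (S4) and $e^{-sd}\le\delta$, w.h.p. $|\sum_L\pi_Lm(L_d)|\le2\delta$. Thus, with probability at least $1-\delta-o(1)$, all solutions satisfy

$$\kappa_{\rm out}/\rho\le\sup_{|v|\le2\delta}\Lambda(v)+C\sqrt\delta .$$

Letting $\delta\to0$ and using Lemma 1 proves the upper bound. ∎

## 5. Lower bound in Theorem 1

We first select of order $N$ disjoint copies of each word. We then correct the few patterns on which their average is inaccurate. In this section $z_A$ uses all $P$ patterns, $\delta\in(0,1)$ is fixed, and constants may depend on everything except $N$.

### 5.1 Selecting disjoint dendrites

Fix a word $F$ of length $d\ge1$ and a maximizer $t$ of (2). Reserve $d$ disjoint pools of $n=\lfloor cN\rfloor$ afferents, one pool of the appropriate type for each position. Put

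$$h_A=(1-\delta)\,t_A\sqrt{2\ln N},\qquad p_A=p(h_A).$$

For large $N$ and every $B$,

$$\prod_{A\subseteq B}p_A\ge\tfrac12\,n^{1-|B|}.\tag{S5}$$

For $|B|=1$ this says $c_*\ge1/2$. For $|B|\ge2$ it follows from (2) and $p_A=N^{-(1-\delta)^2t_A^2-o(1)}$.

A *tuple* $\tau$ takes one afferent from each pool, and $\tau(A)$ denotes its afferents in positions $A$. Let $\eta=4^{-d-1}$ and $\xi=\eta\,n^{1-d}/\prod_Ap_A$. By (S5), $\xi\le1$. Given the patterns, *accept* each tuple independently with probability

$$\xi\prod_A\varphi_{h_A}(z_{\tau(A)}).$$

By Lemma 3, the expected number of accepted tuples is $(1+o(1))\eta n$. The expected number containing a given afferent is $(1+o(1))\eta$.

Now consider $k\le8$ distinct tuples. Since $\varphi\le1$, repeated factors can be dropped. By Lemma 3, the probability that all are accepted is at most $1+o(1)$ times the weight $\xi^k\prod p_A$, with one factor for each distinct set $\tau_i(A)$.

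Fix the first $k-1$ tuples and sum this weight over all $k$th tuples that meet their union. Let $B$ be the set of positions at which the new tuple reuses an afferent. There are at most $k^dn^{d-|B|}$ such tuples, and each $A\not\subseteq B$ supplies a new factor. The weight is therefore multiplied by at most

$$\sum_Bk^dn^{d-|B|}\,\xi\prod_{A\not\subseteq B}p_A=\eta k^d\sum_B\frac{n^{1-|B|}}{\prod_{A\subseteq B}p_A}\le2(2k)^d\eta .\tag{S6}$$

This has two consequences. First, the number $\deg_j$ of accepted tuples containing afferent $j$ has a bounded eighth moment. Second, the expected number of ordered pairs of distinct, intersecting accepted tuples is at most $(\frac12+o(1))\eta n$.

*Select* the accepted tuples that meet no other accepted tuple. They are disjoint, and their number $K$ satisfies $\bar K:=\mathbb EK\ge(\frac12-o(1))\eta n$.

### 5.2 Mean and fluctuations

Let $F_\tau$ be the list on $\tau$, and put

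$$S^\mu=\sum_{\tau\text{ selected}}\big(F_\tau(x^\mu)-m(F)\big).$$

The construction is invariant under permutations of patterns with equal labels, so $\mathbb ES^\mu/\bar K=c_0+\beta y^\mu$ for some numbers $c_0$ and $\beta$. Averaging over $\mu$ and using Lemma 2 with $K\le n$ gives $c_0=O(\rho)$. Every accepted tuple has $|z_{\tau(A)}-h_A|\le1$, so

$$\beta=\frac1{\bar K\sqrt P}\,\mathbb E\sum_{\tau\text{ selected}}\sum_A\hat F(A)\,z_{\tau(A)}=\rho\big((1-\delta)\Psi(F)+o(1)\big).$$

To apply (M3), assign one independent variable to each afferent. It consists of the afferent's $P$ activities and, for afferents in the first pool, the uniform random numbers that decide acceptance of its tuples.

Resample variable $j$, and let $\deg_j'$ be the new degree. A term of $S^\mu$ can appear, disappear or change only if its tuple meets a tuple through $j$ that is accepted before or after resampling. Selected tuples are disjoint, so $S^\mu$ and $K$ each change by at most $2d(\deg_j+\deg_j')$. Hence

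$$\|S^\mu-\mathbb ES^\mu\|_{L^8}+\|K-\bar K\|_{L^8}=O(\sqrt N).$$

Choose a finite mixture in (3) with value at least $\Lambda-\delta$. Carry out the construction for each of its words on separate pools, with $c$ small enough that half of the excitatory afferents remain unreserved. Give each selected copy of $F_k$ the weight $\pi_k/\bar K_k$. The empty word, if present, keeps its weight $\pi_k$. The weighted sum $W$ of these disjoint lists has total weight $1+o_p(1)$, and

$$W(x^\mu)=c_1+\bar\beta y^\mu+e_\mu .\tag{S7}$$

Here $c_1=o_p(1)$ does not depend on $\mu$, $\ \mathbb Ee_\mu^8=O(N^{-4})$, and $\bar\beta\ge\rho\big((1-\delta)(\Lambda-\delta)-o(1)\big)$.

### 5.3 Correcting the remaining patterns

Let $u_\mu=e_\mu\mathbf 1\{|e_\mu|>\delta\rho\}$. Then

$$\mathbb E|u|^2\le\sum_\mu\frac{\mathbb Ee_\mu^8}{(\delta\rho)^6}=O\big((\ln N)^{-3}\big).$$

Take $n'=\lfloor f_{\rm exc}N/4\rfloor$ unreserved excitatory afferents. Their activities are independent of $u$, on which we now condition. Put $\zeta_j=\sum_\mu u_\mu\chi_{\{j\}}(x^\mu)$. By Hoeffding's inequality, w.h.p.

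$$\max_j|\zeta_j|\le\Omega:=C|u|\sqrt{\ln N}=o_p(1).$$

For each $\mu$, the variables $(\Omega-\zeta_j)\chi_{\{j\}}(x^\mu)$ are independent across $j$. They have mean $-u_\mu$ and sub-Gaussian norm $O(\Omega)$. A union bound shows that w.h.p., for all $\mu$,

$$\frac1{n'}\sum_j(\Omega-\zeta_j)\,\chi_{\{j\}}(x^\mu)=-u_\mu+O(\Omega\rho).$$

The one-entry list $(j)$ equals a constant plus $c_2\chi_{\{j\}}$, with $c_2>0$. Add these lists to $W$ with the non-negative weights $(\Omega-\zeta_j)/(c_2n')$. This cancels $u_\mu$ in (S7) up to $o_p(\rho)$, uniformly in $\mu$. It changes the total weight and the common offset $c_1$ by $o_p(1)$.

It remains to cancel the offset. If it is positive, add the empty list, whose value is $V_{\rm rest}<0$. If it is negative, add a list of $\lceil\ln^2N\rceil$ fresh excitatory afferents, which w.h.p. equals $E_{\rm exc}>0$ on every pattern. In either case the required weight is $o_p(1)$.

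Dividing by the total weight gives a mixture of disjoint lists with margin at least $\bar\beta-\delta\rho-o_p(\rho)$. By Lemma 1, it is a limit of stars with at most one contact per afferent. Letting $\delta\to0$ completes the proof of Theorem 1. ∎

## 6. Single compartments

**Proof of Proposition 3.** In one compartment,

$$V(x)=\frac{h(x)}{\ell+\sum_jg_jx_j},\qquad h=\ell V_{\rm rest}+\sum_jg_jE_jx_j=w_0+\sum_jw_j\chi_{\{j\}},$$

with $|w_j|\le g_j$. Rescale all conductances so that $\|h\|_2=1$. Let $\mathcal F_\delta$ be the set of affine functions of unit norm with $\sum_{j\ge1}|w_j|\le\delta\sqrt P$.

The variables $\zeta_j=P^{-1/2}\sum_\mu\epsilon_\mu\chi_{\{j\}}(x^\mu)$ have bounded fourth moments. Splitting at $|\zeta_j|=\delta^{-1/2}$ gives, on $\mathcal F_\delta$,

$$\Big|\sum_jw_j\zeta_j\Big|\le\sqrt{\delta P}+\Big(\delta\sum_j\zeta_j^4\Big)^{1/2}.$$

Thus ${\rm Rad}(\mathcal F_\delta)\le C\sqrt\delta+P^{-1/2}$.

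The loss $\frac1P\sum_\mu\max(-y^\mu h(x^\mu),0)$ vanishes for a solution. For fixed $h$, its expectation is $\frac12\mathbb E_x|h|$, which is bounded below because $\|h\|_2=1$ and $\|h\|_4\le C$. By (M4) and Markov's inequality, $\mathcal F_\delta$ contains a solution with probability at most $C\sqrt\delta+o(1)$.

Outside that event, every solution has $\sum_jg_j>\delta\sqrt P$. W.h.p. every afferent is active in at least $sP/2$ patterns. Averaging the inequality $y^\mu h(x^\mu)\ge\kappa_{\rm out}\sum_jg_jx_j^\mu$ over $\mu$ then gives

$$\tfrac12s\delta\sqrt P\,\kappa_{\rm out}\le P^{-1/2}\sum_jw_jz_{\{j\}}\le\Big(\frac1P\sum_jz_{\{j\}}^2\Big)^{1/2}=O_p(1).$$

Since $\delta$ is arbitrary, the claim follows. ∎

## 7. Response probabilities

**Proof of Theorem 4.** It suffices to bound, for each class of patterns, the deviation of the sample mean of $R$ from $\mathbb E_xR$. Lemma 2, applied conditionally on the signs with $a_\mu=\epsilon_\mu$, gives ${\rm Rad}(\mathcal M)\le C\varepsilon_n$.

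### 7.1 Single neurons

In (a), $R=\Phi(V/\sigma)$, where $\Phi$ is the Gaussian distribution function. The claim follows from (M4).

In (b), $R$ is the average over time courses of

$$1-\exp\Big(-\int_0^T\nu(V(t))\,dt\Big),$$

and $V(t)\in\mathcal M$ by Lemma 1. Thus $R$ is obtained from $\mathcal M$ by a $G$-Lipschitz map, a mixture over time, a $T$-Lipschitz map and another mixture. The claim again follows from (M4).

### 7.2 Layered circuits

We rewrite the circuit as a random formula of bounded expected size. The first step is a Bernoulli factory [21].

**Replacing a neuron by a random gate.** A neuron fires with probability $\phi(p)=\Phi((E_{\rm inh}+p)/\sigma)$, where $p=V-E_{\rm inh}\in[0,1]$. Choose $\eta>0$ with $2\eta<\phi<1-2\eta$ on $[0,1]$. The function $\phi(p)=\sum_k\phi_kp^k$ is entire, so we can choose $k_0$ with $\eta':=\sum_{k>k_0}|\phi_k|\le\eta$. Put $H_k=p^k$ if $\phi_k\ge0$, and $H_k=1-p^k$ otherwise. Then

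$$\phi=\eta+\sum_{k>k_0}|\phi_k|H_k+(1-\eta-\eta')\,Q,$$

where $Q$ is a polynomial with values in $(0,1)$ on $[0,1]$. At a sufficiently high degree, the Bernstein coefficients of such a polynomial lie in $[0,1]$.

Hence $\phi(p)$ is the mean output of a random symmetric Boolean gate applied to $k$ independent Bernoulli$(p)$ bits, with $\mathbb Ek<\infty$. With probability $\eta$ the first term is drawn, and the gate is the constant 1. We then call the neuron *tonic*.

By Lemma 1, each Bernoulli bit can be produced by a random *binary list*. Its excitatory entries return 1, its inhibitory entries return 0, and its default value is a bit drawn in advance. Let every neuron draw its gate and lists independently. These draws do not depend on $x$, and they reproduce the law of the circuit.

**Bounding the size.** Above the first layer, cut every list at its first tonic entry, which leaves its value unchanged. Unfold the circuit from the output into a tree. Each first-layer list counts as a single leaf.

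The $i$th entry of a list is retained with probability $(1-\eta)^{i-1}$. This event depends only on other neurons in that entry's layer, so it is independent of the entry's own subtree. The largest expected tree size in layer $l$ therefore satisfies

$$m_1\le1+\mathbb Ek,\qquad m_l\le1+\mathbb Ek\,(1+m_{l-1}/\eta).$$

Thus $R$ is a mixture of formulas with expected size at most $K^D$, where $K$ does not depend on the widths.

**Bounding the deviation.** A *skeleton* specifies the tree and its gates, but not the lists at its leaves. There are at most $4^m$ ordered trees with $m$ nodes, and a node with $k$ children has at most $2^{k+3}$ possible labels. Hence there are at most $64^m$ skeletons of size $m$.

Fix a skeleton of size $m$. Let $X$ be the supremum, over its leaves, of the deviation of the sample mean in a given direction. A Boolean function is 1-Lipschitz on the cube and has a 1-Lipschitz extension. The proof of Lemma 2 applies unchanged to binary lists with either default value. By (M4), $\mathbb EX\le Cm\varepsilon_n$, and McDiarmid's inequality gives

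$$\Pr\big(X/m>C\varepsilon_n+t/\sqrt n\big)\le e^{-2t^2m^2}.$$

Sum over all skeletons and integrate in $t$. The variable $Y=\sup\max(X,0)/m$, with the supremum over skeletons of all sizes, then satisfies $\mathbb EY\le C\varepsilon_n$. For every circuit, the deviation of $R$ is at most $K^DY$. This proves (c). ∎
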